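# Handling Heterogeneous Memory in Bandit LQR Control: The Minimax Regret of Every Stable Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of bandit linear-quadratic control for each known linear system of bounded gain and each horizon. The system may be time-varying or infinite-dimensional and need not forget its past at any prescribed rate. The disturbances are fully adversarial. For well-conditioned quadratic costs, the minimax regret is $\mathcal M+\mathcal B$, up to logarithms and polynomial factors in the input, output and policy dimensions. Here $\mathcal M$ is a squared Hankel norm, which prices memory, and $\mathcal B$ solves a fixed-point equation in the output Gramians, which prices exploration. No mixing time or state dimension is hidden. A delay of $\tau$ rounds gives regret $\sqrt T+\tau$, while a first-order lag with time constant $\tau$ gives $\sqrt{\tau T}$. An impulse response proportional to $i^{-1-\beta}$ admits $\widetilde O(\sqrt T)$ regret exactly when $\beta\ge1/4$. The controller combines rare time-reversed probes with an update anchored at dyadically spaced past iterates. For time-invariant systems and large horizons, the characterization extends to all smooth, strongly convex costs.

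## 1. Introduction

In bandit LQR control, a learner steers a linear system through adversarial disturbances and sees only the value of each quadratic cost that it pays. Its regret is measured against the best fixed policy in hindsight.

Gradu et al. (2020) and Cassel and Koren (2020) gave the first guarantees. For strongly convex quadratic costs, Sun et al. (2023) reached $\widetilde O(\sqrt T)$ under semi-adversarial disturbances. Suggala et al. (2024) allowed fully adversarial disturbances, and Sun and Lu (2024) allowed non-quadratic costs. Yan et al. (2024) pointed out that one worst-case curvature constant can misrepresent an instance, and proved bounds that follow the actual curvatures.

These works still summarize the *dynamics* by a worst-case constant. They assume exponential forgetting, choose a memory length $H$ beyond which the past is negligible, and pay a polynomial in $H$. This has two drawbacks: *(i)* systems with the same decay rate receive the same guarantee, though their regrets can differ polynomially; and *(ii)* when the response has a power-law tail, as in diffusion, $H$ must be a power of $T$ and the $\sqrt T$ guarantee is lost. We therefore ask: *What is the best possible regret on a given system, and which properties of the system determine it?*

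**Results.** We associate two numbers $\mathcal M$ and $\mathcal B$ with each system and horizon (Definitions 1 and 2). For quadratic costs of bounded condition number, Theorems 3 and 4 show that
$$\text{minimax regret}=\widetilde\Theta(\mathcal M+\mathcal B),$$
uniformly over all causal linear systems of unit gain. The controller runs in polynomial time. Theorem 5 treats non-quadratic costs on time-invariant systems. To our knowledge, this is the first system-by-system characterization of regret in bandit control, and the first optimal bandit guarantee without exponential stability. Table 1 lists some consequences.

*Table 1: Scalar examples, with integer $2\le\tau\le T/4$ and $\ell_i=\tau^{-1}(1-\tau^{-1})^{i-1}$. The last column is tight up to logarithms. The second and third systems have the same spectral radius.*

| System | Response after $i$ rounds | $\mathcal M$ | $\mathcal B$ | Minimax regret |
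|---|---|---|---|---|
| Delay | $\mathbb 1\{i=\tau\}$ | $\tau$ | $\sqrt T$ | $\sqrt T+\tau$ |
| Lag | $\ell_i$ | $\tau$ | $\sqrt{\tau T}$ | $\sqrt{\tau T}$ |
| Lag with a fast path | $(\ell_i+\mathbb 1\{i=1\})/2$ | $\tau$ | $\sqrt T$ | $\sqrt T+\tau$ |
| Heterogeneous lags | see Corollary 2 | $\max_t\tau_t$ | $\sqrt{\sum_t\tau_t}$ | $\sqrt{\sum_t\tau_t}$ |
| Power law, fixed $\beta>0$ | $\propto i^{-1-\beta}$ | $\sum_{k\le T}k^{-2\beta}$ | $\sqrt T$ | $T^{\max\{1/2,\,1-2\beta\}}$ |

**Techniques.** There are two obstacles. First, the usual stability analysis compares consecutive iterates and adds up their distances, which is too lossy for long memory. We regularize toward iterates at every dyadic lag. The resulting negative terms pay for the entire history through one Hankel norm.

Second, the cheapest way to move the output in round $t$ is to play the impulse response backwards, ending at $t$. Such a probe disturbs earlier feedback, so the iterates depend on exploration meant for the future. We make probes rare and round their feedback to one bit. The whole interaction then has bounded $\chi^2$-divergence from an ideal one without interference.

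**Organization.** Section 2 gives the model and the two complexity measures. Section 3 develops the method and states the guarantees, and Section 4 lists open questions. Proofs not given in the text are in the appendices.

## 2. Preliminaries

### 2.1. Problem Setup

Fix $T\ge2$. Inputs $u_t\in\mathbb R^{d_u}$ produce outputs
$$y_t=y_t^{\rm nat}+\sum_{s<t}G_{t,s}u_s\in\mathbb R^{d_y},$$
where the matrices $G_{t,s}$ are known. The sequence $y_t^{\rm nat}$ is the output under zero input (Simchowitz et al., 2020), and the learner can recover it from $y_t$. A state-space system $(A,B,C)$ has $G_{t,s}=CA^{t-s-1}B$.

Put $n=d_y+d_u$ and $z_t=(y_t-y_t^{\rm nat},u_t)\in\mathbb R^n$. We absorb $y_t^{\rm nat}$ into the cost, which becomes $f_t(z_t)$. The learner observes this number after choosing $u_t$.

**Assumption 1 (Gain).** $\sum_s\|G_{t,s}\|\le1$ for every $t$, and $\sum_t\|G_{t,s}\|\le1$ for every $s$.

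**Assumption 2 (Policies).** Policy $w$ plays $Y_tw$, where $w$ lies in a known compact convex subset $\mathcal W$ of the unit ball of $\mathbb R^d$. The matrix $Y_t$ is revealed before $u_t$ is chosen, and $\|Y_t\|_F\le1$.

**Assumption 3 (Cost).** Each $f_t$ is twice continuously differentiable, with $|f_t(0)|\le1$, $\|\nabla f_t(0)\|\le1$ and $\alpha_tI\preceq\nabla^2f_t\preceq I$ for some $\alpha_t\ge0$. We call $f_t$ *quadratic* if its Hessian is constant.

The sequence $(y^{\rm nat}_t,Y_t,f_t)$ is arbitrary but fixed in advance. Let $w^\star$ be the best policy and $z_t^\star$ its trajectory. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(z_t)-f_t(z_t^\star)\big).$$

Disturbance-response policies $u_t=\sum_{i<m}M^{[i]}y^{\rm nat}_{t-i}$ are linear in their parameters and so fit Assumption 2. Other finite bounds reduce to the unit bounds above by rescaling, at a cost polynomial in those bounds. As in Suggala et al. (2024), the learner's inputs need not come from the policy class.

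**Notations.** Norms are Euclidean or operator norms, and $\|x\|_K^2=x^\top Kx$. We write $S^{+/2}$ for the square root of the pseudoinverse $S^+$. Stack the rounds as $z=\Gamma u$, with blocks $\Gamma_{t,s}$ and block rows $\Gamma_t$. Assumption 1 and the Schur test give
$$\|u\|\le\|\Gamma u\|\le\sqrt2\|u\|,\qquad\|\Gamma_tu\|\le\sqrt2\max_s\|u_s\|,\qquad\|(\Gamma^\top g)_s\|\le2\max_t\|g_t\|.\tag{2.1}$$
The Gramian $\Sigma_t=\Gamma_t\Gamma_t^\top$ is block diagonal, and its input block is the identity. Set $L=2+\lfloor\log_2T\rfloor$. The symbols $O$ and $\asymp$ hide absolute constants, while $\widetilde O$ and $\widetilde\Theta$ also hide polynomials in $d,n,L$.

### 2.2. Handling Heterogeneous Memory

Kumar et al. (2023) study unbounded memory under full information. Their bounds use a first-moment-type capacity, which they assume finite, and they leave bandit feedback open. Xu (2026) relates full-information control to learning with switching costs, up to a system-dependent factor. Our aim is to identify the dependence on the system itself. It takes two quantities.

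**Definition 1 (Memory cost).**
$$\mathcal M=\max_{r\le T}\ \max_{\|u\|\le1}\Big(\sum_{t\ge r}\Big\|\sum_{s<r}\Gamma_{t,s}u_s\Big\|\Big)^2.$$

This is the squared $\ell_2\to\ell_1$ norm of the Hankel operator, which maps past inputs to future outputs.

**Definition 2 (Probing cost).** For $R\ge0$, let
$$\Psi(R)=\max_{\|u\|\le1}\Big(\sum_{t=1}^T\big\|(I+R\Sigma_t)^{-1/2}\Gamma_tu\big\|\Big)^2.$$
Then $\mathcal B$ is the solution of $\Psi(\mathcal B)=\mathcal B$.

The solution exists and is unique because $\Psi$ is positive, continuous and non-increasing. A constant input shows $\Psi(R)\ge T/(1+R)$, so $\mathcal B\ge\sqrt{T/2}\ge1$. Informally, $\Psi(R)$ is the largest advantage that the adversary can hide from a learner with input energy $R$.

## 3. Our Method

Section 3.1 gives an exact reduction to online learning. Section 3.2 handles memory, Section 3.3 handles exploration, and Section 3.4 states the control guarantees.

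### 3.1. A Reduction without Truncation

The with-history reduction of Sun et al. (2023) and Yan et al. (2024) keeps the learner's distant past inside the loss. It still needs that past to be negligible when comparing with $w^\star$. We keep the full history on both sides.

We use a metric built from the features, in the spirit of Simchowitz (2020), and update it in epochs, as in Abbasi-Yadkori et al. (2011). An epoch $e$ starting at $t_0$ uses $K=I+\sum_{s<t_0}Y_s^\top Y_s$. It ends after the first round $t$ with $\sum_{s=t_0}^t\|Y_sK^{-1/2}\|_F^2\ge1$, or at time $T$. Hence
$$\sum_{s\in e}\|Y_sK^{-1/2}\|_F^2\le2.\tag{3.1}$$
Each completed epoch at least doubles $\det K$, so there are at most $N=1+\lfloor d\log_2(1+T)\rfloor$ epochs. They do not depend on the learner's randomness.

Given iterates $w_t\in\mathcal W$, define
$$\bar z_t=\sum_{s\le t}\Gamma_{t,s}Y_sw_s,\qquad v_t=Y_t(w_t-w^\star),\qquad U=\sum_{t=1}^T\|v_t\|^2.$$
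For $t\in e$, put $Z_t=\sum_{s=t_0}^t\Gamma_{t,s}Y_s$. Then
$$\bar z_t-z_t^\star=Z_t(w_t-w^\star)+\underbrace{\sum_{s=t_0}^t\Gamma_{t,s}Y_s(w_s-w_t)}_{E_t}+\underbrace{\sum_{s<t_0}\Gamma_{t,s}v_s}_{F_t}.\tag{3.2}$$
Definition 1 gives $\sum_{t\in e}\|F_t\|\le\sqrt{\mathcal MU}$, which curvature will absorb. The main task is to control $E_t$.

### 3.2. Online Learning with Unbounded Memory

> **Algorithm 1: Dyadically anchored descent**
>
> **Input:** $\alpha\in(0,1]$ and a block length $h$. Set $\eta=4NL/\alpha$. In each epoch:
>
> 1. Let $x_0$ minimize $\|x\|^2+\sum_{s<t_0}\|Y_s(x-w_s)\|^2$ over $\mathcal W$.
> 2. Split the epoch into blocks $j=0,1,\dots$ of $h$ rounds. The last may be shorter.
> 3. In each round $t$ of block $j$, output $w_t=x_j$ and receive $\widehat g_t\in\mathbb R^n$. Set $q_j=\sum_{t\in\text{block }j}Z_t^\top\widehat g_t$, with $q_{-1}=0$.
> 4. For $j\ge1$, set
> $$x_j=\arg\min_{x\in\mathcal W}\ \eta\langle q_{j-2},x\rangle+\frac12\sum_{k\ge0:\ 2^k\mid j}\|x-x_{j-2^k}\|_K^2.$$

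Esposito et al. (2026) use several anchors in mirror descent to handle delayed feedback in games. Our anchors follow the binary structure familiar from Rademacher–Menshov chaining and from the random walk of Dekel et al. (2014).

If an epoch has $J$ blocks, define $x_J$ and $x_{J+1}$ by the same rule for the analysis, and put
$$V=\sum_{j=1}^{J+1}\ \sum_{k:\,2^k\mid j}\|x_j-x_{j-2^k}\|_K^2.$$
The update contributes a negative multiple of $V$ to the regret. The next theorem shows that this controls all of the memory.

**Theorem 1 (Key Technical Result).** *In every epoch, $\max_j\|x_j-x_0\|_K^2\le LV$ and*
$$\sum_{t\in e}\|E_t\|\le4\sqrt{L^3\mathcal MV}.$$

*Proof.* Consider a dyadic interval $I=[a,a+2^k)$ of blocks, with $2^k\mid a$ and $1\le k\le L$. Let $I^-$ and $I^+$ be its halves. We omit blocks that do not exist and identify blocks with their rounds. Put
$$m_I^2=\sum_{s\in I}\|Y_sK^{-1/2}\|_F^2,\qquad\mathrm{osc}_I=\max_{j\in I}\|x_j-x_a\|_K.$$
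Repeatedly clearing the lowest nonzero binary digit takes $j\in I$ to $a$ in at most $L$ steps. Each step corresponds to a distinct term of $V$ whose larger index lies in $I$. By Cauchy–Schwarz, the intervals of any one length satisfy $\sum_I\mathrm{osc}_I^2\le LV$. The same argument with $a=0$ proves the first claim. By (3.1), these intervals also satisfy $\sum_Im_I^2\le2$.

Two rounds in the same block contribute nothing to $E_t$. Any other pair $s<t$ has $s\in I^-$ and $t\in I^+$ for exactly one $I$. For this $I$, split $w_s-w_t=(w_s-x_a)+(x_a-w_t)$. Definition 1 bounds the first part:
$$\sum_{t\in I^+}\Big\|\sum_{s\in I^-}\Gamma_{t,s}Y_s(w_s-x_a)\Big\|\le\sqrt{\mathcal M}\,m_I\,\mathrm{osc}_I.$$
The second part contributes at most $\mathrm{osc}_I\sum_{t\in I^+}\|C_t\|_F$, where $C_t=\sum_{s\in I^-}\Gamma_{t,s}Y_sK^{-1/2}$. For $\xi\sim\mathcal N(0,I_d)$, Lemma 3 and Definition 1 give
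$$\sum_{t\in I^+}\|C_t\|_F\le\sqrt3\,\mathbb E\sum_{t\in I^+}\|C_t\xi\|\le\sqrt{3\mathcal M}\ \mathbb E\Big(\sum_{s\in I^-}\|Y_sK^{-1/2}\xi\|^2\Big)^{1/2}\le\sqrt{3\mathcal M}\,m_I.$$
Thus each of the $L$ lengths contributes at most $(1+\sqrt3)\sqrt{2\mathcal MLV}\le4\sqrt{\mathcal MLV}$. □

**Theorem 2.** *For each epoch, let $\Delta_e=\max_{t\in e}\|w_t-w^\star\|_K$. For any feedback $\widehat g_t$ and any vectors $g_t$ with $\|g_t\|\le\Lambda$, the quantity*
$$X=\sum_{t=1}^T\langle g_t,\bar z_t-z_t^\star\rangle-\frac\alpha4U$$
*satisfies*
$$X\le\sum_e\Big[\sum_{t\in e}\langle g_t-\widehat g_t,Z_t(w_t-w^\star)\rangle+4\eta\sum_j\|q_j\|_{K^{-1}}^2-\frac{\Delta_e^2}{16\eta L}\Big]+33\eta NL^3\Lambda^2\mathcal M+1.$$

The proof is in Appendix A.

**Remark 1.** The factor $\mathcal M$ multiplies only the size of the true gradients. It does not multiply the variance of their estimates. This is why the prices of memory and exploration add. ◁

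### 3.3. Exploration by Time Reversal

We first distribute the exploration budget over the rounds. The next lemma is a block form of the little Grothendieck factorization (see Pisier, 2012).

**Lemma 1.** *Let $R\ge\mathcal B$ and $D_t=I+R\Sigma_t$. There are weights $\pi_t>0$ summing to one such that*
$$\sum_t\pi_t^{-1}\Gamma_t^\top D_t^{-1}\Gamma_t\preceq4R\,I.\tag{3.3}$$

*Proof.* For $\Omega\succeq0$ of trace one, let $a_t(\Omega)=\operatorname{tr}(\Gamma_t^\top D_t^{-1}\Gamma_t\Omega)$. The function $\sum_ta_t(\Omega)/\pi_t$ is convex in $\pi$ and linear in $\Omega$, and $\Omega$ ranges over a compact convex set. By the minimax theorem, the infimum over $\pi$ of the largest eigenvalue on the left of (3.3) is $\max_\Omega(\sum_t\sqrt{a_t(\Omega)})^2$. For $u\sim\mathcal N(0,\Omega)$, Lemma 3 gives
$$\sum_t\sqrt{a_t(\Omega)}\le\sqrt3\,\mathbb E\sum_t\|D_t^{-1/2}\Gamma_tu\|\le\sqrt{3\Psi(R)}\le\sqrt{3R}.\qquad\square$$

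For fixed $R$, finding $\pi$ is a semidefinite program. Trying $R=1,2,4,\dots$ yields a pair satisfying (3.3) with $1\le R\le2\mathcal B$. Fix such a pair.

Define $P_t\succ0$ by $P_t^{-2}=I+(R\pi_tD_t)^{-1}$. This matrix commutes with $D_t$, and
$$P_t\preceq I,\qquad P_t^2\preceq R\pi_tD_t,\qquad\sum_t\|P_t^{-1}\Gamma_tu\|^2\le6\|u\|^2.\tag{3.4}$$
The last inequality combines (2.1) and (3.3).

Given a unit vector $\theta_t\in\mathbb R^n$, the *probe for round $t$* is the input sequence
$$p^{(t)}=R\,\Gamma_t^\top D_t^{-1}P_t\theta_t.$$
It is supported on rounds up to $t$. It is a regularized minimum-energy input, and the same principle underlies time-reversal focusing in acoustics (Fink, 1992). From (3.4),
$$\Gamma_tp^{(t)}=P_t\theta_t-D_t^{-1}P_t\theta_t,\qquad\|D_t^{-1}P_t\theta_t\|^2\le R\pi_t,\qquad\|p^{(t)}\|^2\le R^2\pi_t.\tag{3.5}$$
For indicators $\chi_t\in\{0,1\}$, define the total probe and the interference by
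$$p=\sum_t\chi_tp^{(t)},\qquad\varepsilon_t=\Gamma_t\sum_{k\ne t}\chi_kp^{(k)}-D_t^{-1}P_t\theta_t.$$

> **Algorithm 2: Bandit LQR control with time-reversed probes**
>
> **Initialize:** Independently for all $t$, draw $\chi_t\sim\mathrm{Bern}(1/R)$ and a uniform unit vector $\theta_t$. Redraw everything until the event $\mathcal E=\{\sum_t\chi_t\|\varepsilon_t\|^2\le6\}$ holds.
>
> **For** $t=1,\dots,T$:
>
> 1. Obtain $w_t$ from Algorithm 1 with $h=1$, and play $u_t=Y_tw_t+p_t$.
> 2. If $\chi_t=1$, clip the observed cost to $[-8,8]$ and draw $o_t\in\{-16,16\}$ with that mean. Otherwise set $o_t=0$.
> 3. Let $\lambda_t=\|P_t^{-1}Z_tK^{-1/2}\|_F$. Return $\widehat g_t=nR\,o_tP_t^{-1}\theta_t$ if $\lambda_t^2\le1/R$, and $\widehat g_t=0$ otherwise.

When $\chi_t=1$, we have $z_t=\bar z_t+P_t\theta_t+\varepsilon_t$. Since $\varepsilon_t$ involves probes for later rounds, a martingale argument does not apply directly.

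Let $\mathbb P$ be the law of $(\chi,\theta,o)$ under Algorithm 2. Define an *ideal* law $\mathbb Q$ by two changes: omit the redrawing, and give $o_t$ the mean $f_t(\bar z_t+P_t\theta_t)$ when $\chi_t=1$. Under both laws, $w_t$ and $\bar z_t$ are the same functions of $(\chi_k,\theta_k,o_k)_{k<t}$.

**Lemma 2.** *We have $\mathbb Q(\mathcal E)\ge1/2$, $\mathbb E_{\mathbb P}\,p=0$ and $\mathbb E_{\mathbb P}\|p\|^2\le2R$. Every event $\mathcal A$ satisfies $\mathbb P(\mathcal A)\le\sqrt{8\,\mathbb Q(\mathcal A)}$.*

*Proof.* Under $\mathbb Q$ the probes are independent and centered. By (2.1) and (3.5), $\mathbb E_{\mathbb Q}\|p\|^2\le R$ and $\sum_t\mathbb E_{\mathbb Q}\|\varepsilon_t\|^2\le2R+R$. Since $\varepsilon_t$ is independent of $\chi_t$, we get $\mathbb E_{\mathbb Q}\sum_t\chi_t\|\varepsilon_t\|^2\le3$. Markov's inequality gives $\mathbb Q(\mathcal E)\ge1/2$, and the bound on $\mathbb E_{\mathbb P}\|p\|^2$ follows. Negating every $\theta_t$ preserves $\mathcal E$ and negates $p$, so $\mathbb E_{\mathbb P}\,p=0$.

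The point $\bar z_t+P_t\theta_t$ has norm at most $1+\sqrt2$. There, $|f_t|\le8$ and $\|\nabla f_t\|\le4$. Given $(\chi,\theta,o_{<t})$ with $\chi_t=1$, the two means of $o_t$ therefore differ by at most
$$\min\{16,\ 4\|\varepsilon_t\|+\|\varepsilon_t\|^2/2\}\le6\|\varepsilon_t\|.$$
Both probabilities of $o_t=16$ lie in $[1/4,3/4]$. The conditional $\chi^2$-divergence is thus at most $\frac{16}3(6\|\varepsilon_t\|/32)^2=\frac3{16}\|\varepsilon_t\|^2$. The $\varepsilon_t$ are fixed given $(\chi,\theta)$, so iterated conditioning yields
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\frac{\exp(18/16)}{\mathbb Q(\mathcal E)}\le8.$$
Cauchy–Schwarz gives the last claim. □

### 3.4. Back to Bandit LQR Control

**Theorem 3 (Upper bound).** *Under Assumptions 1–3 with quadratic costs, Algorithm 2 with any $\alpha\in(0,1]$ satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le O\Big(\frac{d^2L^6}{\alpha}\big(\mathcal M+n^2\mathcal B\big)\Big)+2\sum_{t=1}^T(\alpha-\alpha_t)_+.$$

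**Theorem 4 (Lower bound).** *Fix any system satisfying Assumption 1, and let $\mathcal W=[-1,1]$. For every randomized controller, there are features and quadratic costs satisfying Assumptions 2–3, with $\nabla^2f_t=I$, such that*
$$\mathbb E[\mathrm{Reg}_T]\ge\max\Big\{\frac{\mathcal M}{36},\ \frac{\mathcal B}{2^{15}L}\Big\}.$$

The proofs are in Appendices B.1 and B.2. By using one coordinate, Theorem 4 also applies when $\mathcal W$ is the unit ball of $\mathbb R^d$. Hence, **for quadratic costs whose curvature is bounded below by a constant, the minimax regret of every system is $\widetilde\Theta(\mathcal M+\mathcal B)$.**

**Remark 2.** The hard instances use quadratic tracking costs with bounded offsets. If $d_y\ge d_u$, their features can be written into $y_t^{\rm nat}$ through the observation noise. The comparators are then disturbance-response policies of length one. ◁

We now evaluate the characterization in three settings. The calculations are in Appendix B.4.

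① **Time-Invariant Systems.** Suppose $G_{t,s}=G^{[t-s]}$ with $\sum_{i\ge1}\|G^{[i]}\|\le1$, and write $\Gamma_{t,s}=\Gamma^{[t-s]}$. Define
$$\Sigma=\sum_{i\ge0}\Gamma^{[i]}\Gamma^{[i]\top},\qquad\kappa=\max_{|\omega|=1}\Big\|\Sigma^{+/2}\sum_{i\ge0}\Gamma^{[i]}\omega^i\Big\|^2\ge1,$$
where $\omega$ is complex. Let $h_G$ be the least $h$ with $\sum_{i<h}\Gamma^{[i]}\Gamma^{[i]\top}\succeq\Sigma/2$. For a nonzero scalar system, $\kappa=1+\|G\|_{H_\infty}^2/\|G\|_{H_2}^2$. This ratio is the reciprocal of the noise-equivalent bandwidth.

**Corollary 1.** *We have $\mathcal B\le h_G+\sqrt{2\kappa T}$ for every $T$, and $\mathcal B\ge\sqrt{\kappa T/32}$ for all sufficiently large $T$. The minimax regret is therefore eventually $\widetilde\Theta(\sqrt{\kappa T}+\mathcal M)$.*

This rate does not require quadratic costs. The next theorem is proved in Appendix B.3.

**Theorem 5 (Smooth costs).** *For a time-invariant system under Assumptions 1–3 and any $\alpha\in(0,1]$, there is a controller with*
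$$\mathbb E[\mathrm{Reg}_T]\le\widetilde O\Big(\sqrt{\frac{\kappa T}\alpha}+\frac{\mathcal M+\kappa h_G}\alpha\Big)+2\sum_{t=1}^T(\alpha-\alpha_t)_+.$$

② **Heterogeneous Memory.** Split the horizon into segments. On a segment of length $T_k$, let the system be the lag of Table 1 with integer time constant $\tau^{(k)}\in[2,T_k/4]$, restarted from rest. Let $\tau_t$ be the time constant in force in round $t$.

**Corollary 2.** *The minimax regret is $\widetilde\Theta(\sqrt{\sum_t\tau_t})$.*

Thus the average time constant determines the regret. For example, $T^{3/4}$ rounds with $\tau_t\asymp T^{1/4}$ in an otherwise fast system leave the $\sqrt T$ rate intact.

③ **Slowly Decaying Memory.** Fix $\beta>0$, and let the scalar response $G^{[i]}\propto i^{-1-\beta}$ sum to one.

**Corollary 3.** *The minimax regret is $\widetilde\Theta(T^{\max\{1/2,\,1-2\beta\}})$, with constants depending on $\beta$. This holds both for quadratic costs and for general smooth, strongly convex costs.*

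**Remark 3.** Take $\beta\ge1/2$ and curvatures $\alpha_t=t^{-\gamma}$. Theorem 5 with $\alpha=\max\{T^{-\gamma},T^{-1/3}\}$ gives $\widetilde O(T^{\min\{(1+\gamma)/2,\,2/3\}})$. This is the rate of Yan et al. (2024) for smooth costs with decaying curvature, now without stochastic noise or exponential stability. However, their method tunes itself from the observed curvatures, while ours fixes $\alpha$ in advance. We also do not recover their sharper bound for corrupted curvature. ◁

## 4. Conclusion and Future Directions

Two properties of a linear system determine how hard it is to control from bandit feedback. One is how much past inputs can affect future outputs. The other is how much energy is needed to probe the outputs. Their costs add, and their sum is the minimax regret for well-conditioned quadratic costs.

We have not optimized the dependence on dimensions, logarithms, gain or condition number. For non-quadratic costs, the characterization is proved only for time-invariant systems at large horizons. Whether it holds for every system and horizon remains open, as does the case of an unknown system.

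## A. Omitted Proof of Section 3.2

*Proof of Theorem 2.* Fix an epoch. The objective defining $x_0$ is nonnegative, has Hessian $2K$, and is at most $1+U$ at $w^\star$. Hence
$$\|x_0-w^\star\|_K^2\le1+U.\tag{A.1}$$
First-order optimality of $x_j$ gives
$$2\eta\langle q_{j-2},x_j-w^\star\rangle\le\sum_{k:\,2^k\mid j}\Big(\|x_{j-2^k}-w^\star\|_K^2-\|x_j-w^\star\|_K^2-\|x_j-x_{j-2^k}\|_K^2\Big).$$
Sum over $1\le j\le J+1$. For each of the at most $L$ values of $k$, the first two terms telescope along the multiples of $2^k$. Therefore
$$\sum_{j=0}^{J-1}\langle q_j,x_{j+2}-w^\star\rangle\le\frac{L(1+U)-V}{2\eta}.$$
Next, $\sum_j\|x_j-x_{j+2}\|_K^2\le4V$, and
$$\langle q_j,x_j-x_{j+2}\rangle\le4\eta\|q_j\|_{K^{-1}}^2+\frac{\|x_j-x_{j+2}\|_K^2}{16\eta}.$$
Combining these inequalities gives
$$\sum_{t\in e}\langle\widehat g_t,Z_t(w_t-w^\star)\rangle\le\frac{L(1+U)}{2\eta}+4\eta\sum_j\|q_j\|_{K^{-1}}^2-\frac V{4\eta}.\tag{A.2}$$

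For the other two terms of (3.2), Theorem 1 and Young's inequality give
$$\sum_{t\in e}\langle g_t,E_t+F_t\rangle\le4\Lambda\sqrt{L^3\mathcal MV}+\Lambda\sqrt{\mathcal MU}\le\frac V{8\eta}+\frac U{4\eta}+33\eta L^3\Lambda^2\mathcal M.\tag{A.3}$$
Theorem 1 and (A.1) also give $\Delta_e^2\le2(1+U)+2LV$, so
$$-\frac V{8\eta}\le-\frac{\Delta_e^2}{16\eta L}+\frac{1+U}{8\eta L}.\tag{A.4}$$
Add (A.2) and (A.3), and apply (A.4). The terms involving $U$ total at most $L(1+U)/\eta$. Over at most $N$ epochs they total at most $\alpha(1+U)/4$. The claim now follows from (3.2). □

## B. Omitted Proofs of Section 3.4

Since $\|v_t\|\le2$ and $\|v_t\|\le\|\bar z_t-z_t^\star\|$, we have
$$-\sum_t\frac{\alpha_t}2\|\bar z_t-z_t^\star\|^2\le-\frac\alpha2U+2\sum_t(\alpha-\alpha_t)_+.\tag{B.1}$$

### B.1. Proof of Theorem 3

Apply Theorem 2 with $g_t=\nabla f_t(\bar z_t)$ and $\Lambda=3$. Then $X$ is the same function of $(\chi,\theta,o)$ under both laws, and $X\le9T$ always.

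**The ideal law.** Apply (3.4) to each column of the input sequence $(Y_sK^{-1/2}\mathbb 1\{s\in e\})_s$. With (3.1), this gives
$$\sum_{t\in e}\lambda_t^2\le12.$$
Call round $t$ *light* if $\lambda_t^2\le1/R$. This property is deterministic. At most $12R$ rounds per epoch are not light. Each has $\widehat g_t=0$ and contributes at most $9$ to the inner-product sum in Theorem 2.

Under $\mathbb Q$, the pair $(\chi_t,\theta_t)$ is independent of the past, which determines $w_t$ and $\bar z_t$. On a light round, $\widehat g_t$ is a one-point estimator (Flaxman et al., 2005). It is unbiased at any radius because $f_t$ is quadratic, a fact also used by Shamir (2013). Indeed, odd moments of $\theta_t$ vanish and $\mathbb E\theta_t\theta_t^\top=I/n$, so
$$\mathbb E_{\mathbb Q}[\widehat g_t\mid\text{past}]=nP_t^{-1}\mathbb E[f_t(\bar z_t+P_t\theta_t)\theta_t\mid\text{past}]=g_t.$$
Moreover, $\|Z_t^\top\widehat g_t\|_{K^{-1}}\le16nR\chi_t\lambda_t$.

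Fix an epoch and a number $\Delta\ge1$. Over the light rounds, the variables
$$\langle g_t-\widehat g_t,Z_t(w_t-w^\star)\rangle\,\mathbb 1\{\|w_t-w^\star\|_K\le\Delta\}$$
are martingale differences. They are bounded by $32n\sqrt R\,\Delta$, and their conditional variances sum to at most $12\cdot256\,n^2R\Delta^2$.

Since $\Delta_e\le2\sqrt{1+T}$, it suffices to consider $O(L)$ values $\Delta\in\{1,2,4,\dots\}$. There are at most $T$ epochs. By Lemma 4 and a union bound, with probability at least $1-T^{-2}/2$, every epoch satisfies
$$\sum_{t\in e\text{ light}}\langle g_t-\widehat g_t,Z_t(w_t-w^\star)\rangle\le O\big(n\sqrt R\,L(1+\Delta_e)\big).$$
After subtracting $\Delta_e^2/(16\eta L)$, the right side is at most $O(\eta L^3n^2R)$.

On light rounds, the variables $R\chi_t\lambda_t^2$ are independent and lie in $[0,1]$. Their means sum to at most $12$ in each epoch. Lemma 4 shows that, with probability at least $1-T^{-2}/2$, every epoch satisfies
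$$\sum_j\|q_j\|_{K^{-1}}^2\le256n^2R\sum_{t\in e\text{ light}}R\chi_t\lambda_t^2=O(n^2RL).$$
Theorem 2 now gives $X\le O(\eta NL^3(\mathcal M+n^2R))$ outside an event of $\mathbb Q$-probability at most $T^{-2}$.

**The real law.** By Lemma 2, that event has $\mathbb P$-probability at most $\sqrt8/T$. Since $X\le9T$ and $\eta NL^3=O(d^2L^6/\alpha)$,
$$\mathbb E_{\mathbb P}X\le O\big(d^2L^6(\mathcal M+n^2R)/\alpha\big).$$
Strong convexity and (B.1) give
$$\sum_t\big(f_t(\bar z_t)-f_t(z_t^\star)\big)\le X-\frac\alpha4U+2\sum_t(\alpha-\alpha_t)_+.$$
It remains to pay for the probes. We have $z=\bar z+\Gamma p$ and $\bar z-z^\star=\Gamma v$. Smoothness and (2.1) give
$$\sum_t\big(f_t(z_t)-f_t(\bar z_t)\big)\le\sum_t\langle\nabla f_t(z_t^\star),\Gamma_tp\rangle+2\sqrt U\|p\|+\|p\|^2.$$
The first term has mean zero, because $z^\star$ is deterministic. The rest is at most $\alpha U/4+5\|p\|^2/\alpha$. Add the last two displays and use $\mathbb E_{\mathbb P}\|p\|^2\le2R$ and $R\le2\mathcal B$. □

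### B.2. Proof of Theorem 4

Both bounds use one template. Fix vectors $b_t$ with $\|b_t\|\le1$ and put $c=\Gamma^\top b$. Take $Y_t=c_t/2$, which is admissible by (2.1). For a uniform random sign $\sigma$, let
$$f_t(z)=\tfrac12\|z\|^2-\sigma\langle b_t,z\rangle+a_t,\qquad|a_t|\le1.$$
The offsets cancel in the regret. Without them, policy $w=\sigma$ costs at most $\|c\|^2/4-\|c\|^2/2$. Hence
$$\mathrm{Reg}_T\ge\tfrac14\|c\|^2+\tfrac12\|u\|^2-\sigma\langle c,u\rangle.\tag{B.2}$$
It suffices to bound the average regret over a random instance drawn in advance.

**Memory.** By duality in Definition 1, there are a time $r$ and a sequence $g$ supported on $t\ge r$ such that $\|g_t\|\le1$ and $\sum_{s<r}\|(\Gamma^\top g)_s\|^2=\mathcal M$. Set $a_t=0$ and
$$b_t=\tfrac13\big(g_t-(0,(\Gamma^\top g)_t)\big)\mathbb 1\{t\ge r\}.$$
Then $\|b_t\|\le1$. Also $c_s=\frac13(\Gamma^\top g)_s\mathbb 1\{s<r\}$, so $\|c\|^2=\mathcal M/9$. Inputs before time $r$ are independent of $\sigma$. Conditional on them, the last term of (B.2) has mean zero. The expected regret is at least $\mathcal M/36$.

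**Probing.** By duality in Definition 2, there is a sequence $g$ with
$$g_t^\top(I+\mathcal B\Sigma_t)g_t\le1\ \text{ for all }t,\qquad\|\Gamma^\top g\|^2=\mathcal B.$$
Let $\delta=1/(64\sqrt L)$ and $b=\delta g$, so that $\|c\|^2=\delta^2\mathcal B$. Draw a fictitious input sequence $\zeta\sim\mathcal N(0,\mathcal BI)$, independent of $\sigma$. Let $a_t$ be $\langle b_t,\Gamma_t\zeta\rangle$ clipped to $[-1,1]$. The unclipped variable has variance at most $\delta^2$. The probability that any clipping occurs is therefore at most $2T\exp(-2048L)\le1/64$.

Define $\phi=\langle c,u\rangle\mathbb 1\{\|u\|\le2\|c\|\}$, so $|\phi|\le2\|c\|^2$. When $\|u\|>2\|c\|$, the last two terms of (B.2) have a positive sum. Thus
$$\mathrm{Reg}_T\ge\|c\|^2/4-\sigma\phi.$$
Removing the clipping changes $\mathbb E[\sigma\phi]$ by at most $4\|c\|^2/64$, so consider the unclipped experiment. Modify the controller to play zero from the first round in which its cumulative energy would exceed $4\|c\|^2$. Call the modified inputs $u'$. The modified run still determines $\phi$.

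Its feedback in round $t$ is
$$\tfrac12\|\Gamma_tu'\|^2+\langle b_t,\Gamma_t(\zeta-\sigma u')\rangle.$$
The run can therefore be simulated from the controller's seed and the successive observations $\zeta_t-\sigma u_t'$. Given the past and $\sigma$, each observation has law $\mathcal N(-\sigma u_t',\mathcal BI)$. By the chain rule, the KL divergence between the two signs is at most $2\cdot4\|c\|^2/\mathcal B=8\delta^2$. Pinsker's inequality bounds their total variation distance by $2\delta$. Hence
$$\mathbb E[\sigma\phi]\le4\delta\|c\|^2\le\|c\|^2/16.$$
With clipping restored, the expected regret is at least $(\frac14-\frac1{16}-\frac1{16})\|c\|^2=\mathcal B/(2^{15}L)$. □

### B.3. Proof of Theorem 5

Let $h=h_G$ and $S=\sum_{i<h}\Gamma^{[i]}\Gamma^{[i]\top}$. Set $\rho^2=n^{-1}\min\{1,\sqrt{\kappa/(\alpha T)}\}$. Draw independent $\xi_t\sim\mathcal N(0,I_n)$ for $h\le t\le T$, and put $\xi_t=0$ otherwise. Run Algorithm 1 with block length $h$, using
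$$u_t=Y_tw_t+p_t,\qquad p_t=\rho\sum_{i<h}\Gamma^{[i]\top}S^{+/2}\xi_{t+i},\qquad\widehat g_t=\rho^{-1}f_t(z_t)S^{+/2}\xi_t.$$

We have $\mathbb E\|p_t\|^2\le\rho^2n$. By Assumption 1, the centered Gaussian vector $\nu_t=\Gamma_tp$ satisfies $\mathbb E\|\nu_t\|^2\le2\rho^2n\le2$. Apply Theorem 2 with $g_t=\nabla f_t(z_t)$ and $\Lambda=3+\max_t\|\nu_t\|$. Gaussian tails give $\mathbb E\Lambda^2=O(L)$.

Compare $f_t(z_t)$ with $f_t(z_t^\star+\nu_t)$ by strong convexity and (B.1). Then compare the latter with $f_t(z_t^\star)$ by smoothness. This gives
$$\mathbb E[\mathrm{Reg}_T]\le\mathbb EX+\rho^2nT+2\sum_t(\alpha-\alpha_t)_+.\tag{B.3}$$

**Bias.** The iterates $w_1,\dots,w_t$ use only feedback from rounds $s\le t-h-1$. By induction, the feedback in round $s$ depends only on $\xi_1,\dots,\xi_{s+h-1}$. Thus $w_t$ and $\bar z_t$ are functions of $\xi_{<t}$.

For $t\ge h$, the vector $z_t$ is affine in $\xi_t$ with coefficient $\rho SS^{+/2}=\rho S^{1/2}$. Gaussian integration by parts gives
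$$\mathbb E[\widehat g_t\mid\xi_{<t}]=S^+S\,\mathbb E[g_t\mid\xi_{<t}].$$
The columns of $Z_t$ lie in the range of $\Sigma$, which equals the range of $S$. So $\langle g_t-\widehat g_t,Z_t(w_t-w^\star)\rangle$ has mean zero. The rounds $t<h$ contribute $O(h\,\mathbb E\Lambda)$.

**Variance.** Now put $\lambda_t=\|S^{+/2}Z_tK^{-1/2}\|_F$. Since $S^+\preceq2\Sigma^+$, Parseval's identity and (3.1) give $\sum_{t\in e}\lambda_t^2\le4\kappa$. Split $q_j=q_j'+q_j''$ according to
$$f_t(z_t)=f_t(\bar z_t)+\big(f_t(z_t)-f_t(\bar z_t)\big).$$
The summands of $q_j'$ are martingale differences and $|f_t(\bar z_t)|\le4$. Hence $\sum_j\mathbb E\|q_j'\|_{K^{-1}}^2=O(\kappa/\rho^2)$.

Next, $|f_t(z_t)-f_t(\bar z_t)|\le3\|\nu_t\|+\|\nu_t\|^2/2$, which has fourth moment $O(\rho^4n^2)$. Apply Cauchy–Schwarz within each block and then in expectation. This gives $\sum_j\mathbb E\|q_j''\|_{K^{-1}}^2=O(\kappa hn)$.

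Theorem 2 now yields
$$\mathbb EX\le O\big(\eta N(\kappa/\rho^2+\kappa hn+L^4\mathcal M)\big).$$
Substitute this bound and the value of $\rho$ into (B.3). □

### B.4. Proofs of Corollaries 1–3 and Table 1

The vector $\Gamma_tu$ lies in the range of $\Sigma_t$, so
$$\|(I+R\Sigma_t)^{-1/2}\Gamma_tu\|\le R^{-1/2}\|\Sigma_t^{+/2}\Gamma_tu\|\le R^{-1/2}\|u\|.\tag{B.4}$$

*Proof of Corollary 1.* Use the last bound of (B.4) for $t<h_G$. For later rounds, use the middle expression together with $\Sigma_t^+\preceq2\Sigma^+$, Cauchy–Schwarz and Parseval. This gives
$$\Psi(R)\le(h_G+\sqrt{2\kappa T})^2/R,\tag{B.5}$$
which proves the upper bound.

For the lower bound, choose $\omega$ and a complex unit vector $a$ attaining $\kappa$, and set $u_t=\omega^{-t}a/\sqrt T$. By summability, $\sqrt T\|\Sigma^{+/2}\Gamma_tu\|\to\sqrt\kappa$ as $t\to\infty$. For large $T$, either the real or the imaginary part of $u$ therefore satisfies $\sum_t\|\Sigma^{+/2}\Gamma_tu\|\ge\sqrt{\kappa T}/4$. Since $\mathcal B\to\infty$, eventually
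$$(I+\mathcal B\Sigma_t)^{-1}\succeq(I+\mathcal B\Sigma)^{-1}\succeq\Sigma^+/(2\mathcal B).$$
Thus $\mathcal B=\Psi(\mathcal B)\ge\kappa T/(32\mathcal B)$. □

*Time-invariant rows of Table 1, and Corollary 3.* For a nonnegative scalar response, the maximum in Definition 1 is attained at a nonnegative input. Hence
$$\mathcal M=\max_r\sum_{k=1}^{r-1}\Big(\sum_{i=k}^{k+T-r}G^{[i]}\Big)^2.$$
Extend the inner sum to infinity for an upper bound, and take $r=\lceil T/2\rceil$ for a lower bound. This gives $\mathcal M\asymp\tau$ in the first three rows. For the power law it gives $\mathcal M\asymp\sum_{k\le T}k^{-2\beta}$, with constants depending on $\beta$.

For the delay, the lag with a fast path and the power law, all nonzero eigenvalues of all $\Sigma_t$ are bounded below by a constant. Then (B.4) and (2.1) give $\Psi(R)=O(T/R)$, so $\mathcal B\asymp\sqrt T$. Theorems 3–5 now imply Corollary 3.

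For the lag, $\sum_i\ell_i^2=1/(2\tau-1)$, $\kappa=2\tau$ and $h_G\le\tau+1$. By (B.5), $\Psi(R)=O(\tau T/R)$. The constant input $T^{-1/2}$ produces output at least $T^{-1/2}/2$ in every round after $\tau$. So, for absolute constants $c_1,c_2>0$,
$$c_1\frac{\tau T}{\tau+R}\le\Psi(R)\le c_2\frac{\tau T}R.\tag{B.6}$$
As $\tau\le\sqrt{\tau T}$, this gives $\mathcal B\asymp\sqrt{\tau T}$. □

*Proof of Corollary 2.* The system is block diagonal across segments. Its $\mathcal M$ is therefore the maximum of the segments' values, and its $\Psi$ is the sum of the segments' functions. Let $\Upsilon=\sum_t\tau_t=\sum_k\tau^{(k)}T_k$, and note that $\tau^{(k)}\le\sqrt\Upsilon$. Hence $\mathcal M\asymp\max_t\tau_t\le\sqrt\Upsilon$. Summing (B.6) over segments gives
$$\frac{c_1\Upsilon}{\sqrt\Upsilon+R}\le\Psi(R)\le\frac{c_2\Upsilon}R,$$
so $\mathcal B\asymp\sqrt\Upsilon$. □

## C. Technical Lemmas

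**Lemma 3.** *A centered Gaussian vector $\xi$ satisfies $(\mathbb E\|\xi\|^2)^{1/2}\le\sqrt3\,\mathbb E\|\xi\|$.*

*Proof.* Diagonalizing the covariance shows $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. Hölder's inequality gives $(\mathbb E\|\xi\|^2)^3\le(\mathbb E\|\xi\|)^2\,\mathbb E\|\xi\|^4$. Combine the two. □

**Lemma 4 (Freedman, 1975).** *Suppose that martingale differences are bounded in absolute value by $b$, and that their conditional variances sum to at most $\sigma^2$ almost surely. For every $x>0$, their sum exceeds $\sigma\sqrt{2x}+bx$ with probability at most $\exp(-x)$.*
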